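# Definite Descendants with Partially Known Causal Graph: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is counterfactually fair if it uses no descendant of the sensitive attribute. When the causal graph is known only up to a maximally oriented partially directed acyclic graph (MPDAG), a theorem of Zuo, Wei, Liu, Han, Zhang and Gong characterizes the variables that are descendants in every compatible DAG. Its proof relies on the local orientation theorem of Fang and He. This paper proves the full criterion directly from the definition of an MPDAG. The hard direction reduces to one lemma on potential sinks, which is proved by deleting a vertex and checking two cases. The argument uses neither the local orientation theorem nor the theory of chordal graphs. It does not assume the completeness of Meek's rules either, and obtains that theorem as a special case.

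## 1 Introduction

Predictions about people should not be driven by sensitive attributes such as sex or race. Counterfactual fairness [8] expresses this demand in causal terms, and it can be met by predicting from non-descendants of the sensitive attribute. Data and background knowledge, however, usually determine only a class of causal directed acyclic graphs (DAGs), represented by an MPDAG [9, 10]. Relative to a variable $S$, another variable $T$ is then

- a *definite descendant*, if all DAGs in the class have a directed path from $S$ to $T$;
- a *definite non-descendant*, if none does;
- a *possible descendant*, if some do and some do not.

Zuo et al. [16, Theorem 4.5] characterize definite descendants through a set of neighbours of $S$ called the critical set. This extends a result of Fang et al. [4], which has no background knowledge. The hard part is to construct a DAG in which a given clique of siblings of $S$ points into $S$. Zuo et al. enlarge the clique step by step, justify each step by a case analysis with Meek's rules, and finally obtain the DAG from the local orientation theorem of Fang and He [3, Theorem 1]. The construction of the DAG therefore lies in the cited theorem. Appendix D discusses further related work.

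Can the criterion be proved briefly without importing any such construction? We show that it can, with the following contributions:

- We prove by a short descent that a clique of siblings of a vertex never contains all potential sinks (Lemma 4.4).
- We deduce the criterion for all MPDAGs (Theorem 4.6). The only outside result used is the description of Markov equivalence by skeletons and v-structures.
- We obtain Meek's completeness theorem [9, Theorem 4] from the same argument.

## 2 Background

**Graphs.** Graphs are finite, with at most one edge, directed or undirected, between two vertices. Adjacent vertices are *neighbours*. If $X\to Y$, then $Y$ is a *child* of $X$. If $X-Y$, they are *siblings*. We write $ch(X,\mathcal G)$ and $sib(X,\mathcal G)$ for the children and siblings of $X$ in $\mathcal G$. A *clique* is a possibly empty set of pairwise adjacent vertices. A *v-structure* is a triple $X\to Y\leftarrow Z$ with $X,Z$ non-adjacent. An *extension* of $\mathcal G$ is a DAG obtained by directing its undirected edges without creating a new v-structure.

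**MPDAGs.** A Markov equivalence class of DAGs is represented by its completed partially directed acyclic graph (CPDAG). Background knowledge is a set $\mathcal B$ of directed edges contained in at least one DAG of the class. The MPDAG $\mathcal G$ results from directing $\mathcal B$ in the CPDAG and applying Meek's four rules until none applies. We write $[\mathcal G]$ for the DAGs of the class that contain $\mathcal B$.

Call a graph *admissible* if it has an extension and contains none of the configurations to which the rules apply:

- **(R1)** $X\to Y-Z$, with $X,Z$ non-adjacent;
- **(R2)** $X\to Y\to Z$, with $X-Z$;
- **(R3)** $X\to Y\leftarrow Z$, with $X,Z$ non-adjacent, together with a common sibling of $X,Y,Z$;
- **(R4)** $X\to Y\to Z$, with $X,Z$ non-adjacent, together with a common sibling of $X,Y,Z$.

An MPDAG $\mathcal G$ is admissible, and $[\mathcal G]$ is its set of extensions. Appendix A recalls the verification. Deleting a vertex preserves admissibility, since an extension restricts to an extension and no configuration is created.

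## 3 Problem formulation

Fix distinct vertices $S,T$ of an MPDAG $\mathcal G$. Deciding whether $T$ is a definite descendant of $S$ splits into two tasks:

- Find the edges at $S$ whose directions decide whether $T$ descends from $S$ (Lemma 4.2).
- Decide whether one DAG in $[\mathcal G]$ can direct all these edges into $S$ (Lemma 4.5).

The first task has a short known solution, which we include. The simplification concerns the second.

## 4 Identifiability of ancestral relations in MPDAGs

### 4.1 Graphical criterion

A path $\langle V_0,\dots,V_k\rangle$ is *chordless* if only consecutive vertices on it are adjacent. A chordless path is *possibly causal* in $\mathcal G$ if it has no edge $V_i\leftarrow V_{i+1}$. For chordless paths this is the same as being b-possibly causal in the sense of [10, 16].

**Definition 4.1 (Critical set [3, 16]).** The critical set $\mathbf C$ of $S$ with respect to $T$ is the set of second vertices of chordless possibly causal paths from $S$ to $T$ in $\mathcal G$.

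The second vertex is the only neighbour of $S$ on such a path, and it is a child or a sibling of $S$. The next lemma is essentially [16, Lemma 4.3] and goes back to [3, Lemma 2].

**Lemma 4.2.** *In any $\mathcal D\in[\mathcal G]$, the vertex $T$ is a descendant of $S$ if and only if $\mathbf C\cap ch(S,\mathcal D)\neq\emptyset$.*

The proof is in Appendix B.1. To construct extensions, we use a notion of Dor and Tarsi.

**Definition 4.3 (Potential sink [2]).** A vertex $V$ is a potential sink if it has no child and each sibling of $V$ is adjacent to every other neighbour of $V$.

**Lemma 4.4.** *Let $\mathcal H$ be admissible, let $S$ be a vertex, and let $\mathbf K\subseteq sib(S,\mathcal H)$ be a clique. Then $\mathcal H$ has a potential sink outside $\mathbf K$.*

This is the central step, and it is proved in Appendix B.2. Applying it repeatedly gives the DAG we need (Appendix B.3).

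**Lemma 4.5.** *Under the hypotheses of Lemma 4.4, some extension of $\mathcal H$ contains $K\to S$ for every $K\in\mathbf K$.*

When $\mathbf K$ is a single vertex, Lemma 4.5 says that each undirected edge of an MPDAG can be directed either way. This is Meek's completeness theorem. Lemmas 4.2 and 4.5 together give the criterion (Appendix B.4).

**Theorem 4.6 (Zuo et al. [16, Theorem 4.5]).** *Let $S,T$ be distinct vertices of an MPDAG $\mathcal G$, with critical set $\mathbf C$. Then $T$ is a definite descendant of $S$ if and only if $\mathbf C$ contains a child of $S$ in $\mathcal G$ or contains two non-adjacent vertices.*

The second alternative says that $\mathbf C$ is non-empty and induces an incomplete subgraph, which is the wording of [16].

### 4.2 Algorithm

When the criterion fails, the proof constructs a DAG in $[\mathcal G]$ in which $T$ does not descend from $S$. Repeatedly choose a potential sink of the remaining graph, direct its remaining edges into it, and remove it. Until $S$ has been removed, choose only vertices outside $\mathbf C$. This is the Dor–Tarsi procedure with one restriction, and Lemma 4.4 shows that the restriction never blocks it. Appendix C gives an example.

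## 5 Counterfactual fairness in MPDAGs

A predictor that is a function of non-descendants of the sensitive attribute $S$ is counterfactually fair [8, Lemma 1]. To select such features, Zuo et al. use two further facts, taken from [10] and [16, Proposition 5.2]. Both follow from the lemmas above (Appendix B.5).

**Proposition 5.1.** *In the setting of Theorem 4.6, $T$ is a definite non-descendant of $S$ if and only if $\mathbf C=\emptyset$. If every neighbour of $S$ is a child of $S$ in $\mathcal G$, then either $T$ is a definite non-descendant or $\mathcal G$ has a directed path from $S$ to $T$.*

## 6 Conclusion and discussion

The criterion for definite descendants holds because sink elimination can always remove a vertex before any member of a given clique of its siblings. Lemmas 4.4 and 4.5 replace both the clique enlargement in [16, Lemmas B.1 and B.2] and the theorem of Fang and He to which it leads.

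When $S-T$, the critical set is $\{T\}$, and Theorem 4.6 itself reduces to Meek's completeness theorem. Any proof of the criterion from Meek's rules must therefore prove that theorem or import it. Meek's own proof passes through chordal graphs and join trees. Here that work is also done by the two cases of Lemma 4.4.

As in [16], latent confounding and selection bias are not treated.

## A Preliminaries

**Theorem A.1 (Verma and Pearl [14]).** *Two DAGs on the same vertices are Markov equivalent exactly when their adjacencies and their v-structures coincide.*

We check the standard facts stated in Section 2. The CPDAG directs exactly the edges on which its class agrees, so it has the v-structures of the class. Hence, once $\mathcal B$ has been directed, every $\mathcal D\in[\mathcal G]$ is an extension of the current graph.

Write $Q$ for the common sibling in (R3) and (R4). The four rules direct $Y\to Z$, $X\to Z$, $Q\to Y$ and $Q\to Z$, respectively. In an extension, the opposite direction would give a new v-structure in (R1) and a cycle in (R2). In (R3) and (R4) it would force, by acyclicity, the new v-structure $X\to Q\leftarrow Z$. This is Meek's soundness argument [9], and it shows that $\mathcal D$ remains an extension at every step.

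Thus $\mathcal G$ is admissible and has exactly the v-structures of the class. Conversely, an extension of $\mathcal G$ has these v-structures and contains $\mathcal B$, so it lies in $[\mathcal G]$ by Theorem A.1.

## B Detailed proofs

### B.1 Proof of Lemma 4.2

Suppose $T$ descends from $S$ in $\mathcal D$, and take a shortest directed path from $S$ to $T$. It is chordless, because a forward chord would shorten it and a backward chord would close a cycle. It is possibly causal in $\mathcal G$, because $\mathcal D$ keeps the directed edges of $\mathcal G$. Its second vertex lies in $\mathbf C\cap ch(S,\mathcal D)$.

Conversely, take a chordless possibly causal path from $S$ to $T$ whose first edge points away from $S$ in $\mathcal D$. If some edge of the path pointed backward in $\mathcal D$, the first such edge would form a v-structure with the preceding edge. This v-structure would belong to $\mathcal G$, which is impossible on a possibly causal path. So the path is directed in $\mathcal D$. ∎

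### B.2 Proof of Lemma 4.4

Take a counterexample $(\mathcal H,S,\mathbf K)$ with the fewest vertices. Let $V$ be a vertex with no child in some extension of $\mathcal H$. The extension has no new v-structure at $V$, so $V$ is a potential sink of $\mathcal H$. Hence $V\in\mathbf K$ and $S-V$.

Let $\mathcal H'$ be $\mathcal H$ with $V$ deleted, and let $\mathbf P$ be the set of potential sinks of $\mathcal H'$. A member of $\mathbf P$ not adjacent to $V$ would be a potential sink of $\mathcal H$ outside the clique $\mathbf K$. Since $V$ has no child, it follows that

$$W\to V\quad\text{or}\quad W-V\qquad\text{for every }W\in\mathbf P.\tag{1}$$

We show that $\mathbf P$ is a clique of siblings of one vertex of $\mathcal H'$. This gives a smaller counterexample, which is a contradiction.

**Case 1: $\mathbf P$ contains neither $S$ nor a child of $S$.** Since $S$ is a sibling of the potential sink $V$, it is adjacent to every $W\in\mathbf P$ by (1). As $W$ has no child in $\mathcal H'$, the edge is $S-W$.

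If distinct $W,W'\in\mathbf P$ were non-adjacent, neither could be a sibling of $V$. Then $W\to V\leftarrow W'$, with common sibling $S$, would be (R3). So $\mathbf P$ is a clique of siblings of $S$.

**Case 2: some $W\in\mathbf P$ equals $S$ or is a child of $S$.** Then $W-V$. This is clear if $W=S$, and otherwise $S\to W\to V$ would be (R2). So $W$ has no child in $\mathcal H$.

Since $W\notin\mathbf K$, it is not a potential sink of $\mathcal H$, although it is one of $\mathcal H'$. Hence $W$ has a neighbour $U$ in $\mathcal H'$ that is not adjacent to $V$. By (1), $U\notin\mathbf P$. As $U\to W-V$ would be (R1), we have $U-W$.

Let $W'$ be any other member of $\mathbf P$. Since $W$ is a sibling of the potential sink $V$, it is adjacent to $W'$ by (1). Neither has a child in $\mathcal H'$, so $W-W'$. Thus $U$ and all other members of $\mathbf P$ are siblings of $W$. Because $W$ is a potential sink of $\mathcal H'$, the set $\mathbf P\cup\{U\}$ is a clique.

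It remains to determine the edge between $U$ and $W'$. It is not $W'\to U$, because $W'$ has no child in $\mathcal H'$. If it were $U\to W'$, then (1) would leave two possibilities:

- $U\to W'-V$, which is (R1);
- $U\to W'\to V$, which with the common sibling $W$ is (R4).

Hence $U-W'$, and $\mathbf P$ is a clique of siblings of $U$. ∎

### B.3 Proof of Lemma 4.5

We use induction on the number of vertices. By Lemma 4.4, choose a potential sink $V\notin\mathbf K$ and delete it. If $V=S$, take any extension of the remaining graph. Otherwise $S$ and $\mathbf K$ both remain, and by induction we may take an extension in which all of $\mathbf K$ points into $S$.

Restore $V$ with all its edges directed into it. This creates no cycle. It reverses no directed edge, since $V$ has no child. It creates no new v-structure, since each sibling of $V$ is adjacent to all other neighbours of $V$. In both cases the result is an extension of $\mathcal H$ in which all of $\mathbf K$ points into $S$. ∎

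### B.4 Proof of Theorem 4.6

By Lemma 4.2, $T$ fails to be a definite descendant of $S$ exactly when some extension of $\mathcal G$ directs all of $\mathbf C$ into $S$.

If such an extension exists, then $\mathbf C$ contains no child of $S$ in $\mathcal G$, so $\mathbf C\subseteq sib(S,\mathcal G)$. Moreover $\mathbf C$ is a clique, since two non-adjacent members would form a new v-structure at $S$. Conversely, if $\mathbf C$ is a clique containing no child of $S$, then it consists of siblings of $S$, and Lemma 4.5 supplies the extension. ∎

### B.5 Proof of Proposition 5.1

If $\mathbf C=\emptyset$, then $T$ is a definite non-descendant by Lemma 4.2. If $W\in\mathbf C$, then some extension contains $S\to W$: either $\mathcal G$ already does, or Lemma 4.5 applies to the vertex $W$ and the clique $\{S\}$. By Lemma 4.2, $T$ descends from $S$ in that extension.

Finally, suppose that all neighbours of $S$ are children and $\mathbf C\ne\emptyset$. A chordless possibly causal path from $S$ to $T$ then starts with a directed edge. It is directed throughout, because (R1) does not occur. ∎

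## C An illustrative example

Let $\mathcal G$ have the edges $S-U$, $S-W$, $S-B$ and $W\to B\to T$. The only chordless path from $S$ to $T$ is $S-B\to T$, so $\mathbf C=\{B\}$ and $T$ is a possible descendant of $S$.

The procedure of Section 4.2 may remove $T,U,S,B,W$ in this order. It directs $S\to U$, $B\to S$ and $W\to S$, so $T$ does not descend from $S$. The edge $W\to S$ is needed to avoid a cycle. The proof in [16] must first find it by enlarging $\{B\}$ to $\{B,W\}$, whereas the elimination produces it automatically.

## D Additional related work

**The criterion.** Sufficiency goes back to Roumpelaki et al. [11]. Fang et al. [4] proved the equivalence for CPDAGs, and Zuo et al. [16] proved it for MPDAGs. Zheng et al. [15] quote the MPDAG criterion and develop local tests for ancestral relations. The reduction to orienting a clique in Appendices B.1 and B.4 is that of [4, 16].

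**Sink elimination.** Potential sinks, and the step that restores one in Appendix B.3, are due to Dor and Tarsi [2]. For undirected graphs, Lemma 4.4 follows from Dirac's theorem that an incomplete chordal graph has two non-adjacent simplicial vertices [1]. That theorem was the model for our argument.

Related tools appear in several places. Fang et al. [5] use potential leaf nodes for more general background knowledge. Venkateswaran and Perković [13] use sink elimination to orient complete graphs. Taeb et al. [12] study simplicial vertices and single-edge orientations of MPDAGs. Wienöbst et al. [6, 7] construct and enumerate extensions of MPDAGs through chordality and maximum cardinality search.

For MPDAGs, the statements of Lemmas 4.4 and 4.5 can also be deduced from [16, Lemma B.2], and hence from the theorem of Fang and He. The contribution here is the direct proof in Appendix B.2, for which we know no earlier source.
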